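# Randomized Global Optimization of the $\mathbf H_\infty$-norm to a Given Backward Error in a System-independent Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear systems that depend linear-fractionally on $m$ real interval parameters, each repeated any number of times. We give a randomized branch and bound algorithm for the maximum, the minimum and the minmax of the $\mathbf H_\infty$ norm. For every system, stable or not, it stops within $(8/\eta)^m$ iterations, and its running time is at most $(16/\eta)^m$ times a fixed polynomial in the input length. With high probability its answer is an upper bound. Up to a tolerance, the answer never exceeds the optimal value for parameters that carry additional complex errors of relative size $\eta$. Under the randomized strong exponential time hypothesis, the exponent $m$ is optimal and the complex errors cannot be replaced by real ones.

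The algorithm rests on a substitute for the small gain theorem. A violation anywhere in the unit polydisc is detected on a single disc of radius $R>1$ with random phases, with probability at least a constant times $(1-R^{-2})^{m-1}/m$. This is sharp up to a factor $O(m^2)$ for all $m$ and $R$.

**Keywords:** Branch and bound algorithm, $\mathbf H_\infty$-norm, Structured singular value, Randomized algorithms, Remez inequality

## 1 Introduction

We work with the family of systems studied by Balemi and Balakrishnan [1]:

$$
\begin{aligned}
\dot x&=Ax+B_uu+B_ww,\\
y&=C_yx+D_{yu}u+D_{yw}w,\\
z&=C_zx+D_{zu}u+D_{zw}w,\\
u&=\Delta(q)y,\qquad \Delta(q)=\mathrm{diag}(q_1I_{p_1},\dots,q_mI_{p_m}).
\end{aligned}\tag{1.1}
$$

The matrices are real, the state has dimension $n$, and $p=\sum p_i$. After rescaling the parameters, $q$ ranges over a cube $\mathcal Q_{\rm init}\subset\mathbf R^m$ of side 2.

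Let $P_{\rm cl}(q)$ be the transfer matrix from $w$ to $z$. For $q\in\mathbf C^m$, put $g(q)=\|P_{\rm cl}(q)\|_\infty$ if $I-D_{yu}\Delta(q)$ is invertible and the closed-loop state matrix is Hurwitz. Otherwise put $g(q)=\infty$.

Split $q=(\underline q,\overline q)$ into design parameters and uncertainties, so that $\mathcal Q_{\rm init}=\underline{\mathcal Q}_{\rm init}\times\overline{\mathcal Q}_{\rm init}$. The quantity of interest is

$$
\mathcal H_{\rm minmax}=\inf_{\underline q\in\underline{\mathcal Q}_{\rm init}}\ \sup_{\overline q\in\overline{\mathcal Q}_{\rm init}}g(\underline q,\overline q).
$$

It is called $\mathcal H_{\max}$ when there are no design parameters, and $\mathcal H_{\min}$ when there are no uncertainties.

Such problems are hard when $m$ is large [2]. The practical hope behind branch and bound is that they are easy when $m$ is small, however large or ill-conditioned the system may be. The known methods do not establish this.

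- The iteration counts in [1, 3] contain constants that depend on the system. The analysis in [1] also assumes robust stability and leaves the minmax case open. The scaled bounds of [4, 5], used for branching in [6], can need arbitrarily many rectangles already for $m=2$ (section 4.2).
- Quantifier elimination [7] is exact, but the exponent of the input length grows with $m$. See [8] for recent work with one parameter.
- Minmax design by local optimization [9] does not certify global optimality.
- The standard Monte Carlo guarantee [10] bounds the volume of the parameters that are worse than the samples. It does not say how much worse they are.

We show that the hope is justified if a backward error is allowed. For $\eta>0$ let

$$
g^\eta(q)=\sup\{g(q+e):\ e\in\mathbf C^m,\ |e_i|\le\eta\text{ for all }i\},\tag{1.2}
$$

and define $\mathcal H^\eta_{\rm minmax}$, $\mathcal H^\eta_{\max}$ and $\mathcal H^\eta_{\min}$ with $g^\eta$ in place of $g$. Adding a small complex part to real parameters is the regularization of Packard and Pandey [11].

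Each $\mathcal H^\eta$ decreases to the corresponding $\mathcal H$ as $\eta\to0$. Indeed, $g$ is continuous on the open set where it is finite, so it is upper semicontinuous. Its suprema over shrinking neighborhoods of a compact set therefore decrease to its supremum over that set, and this limit commutes with the infimum over $\underline q$.

We compute a number between $\mathcal H$ and $\mathcal H^\eta+\epsilon$, with high probability, in a number of iterations bounded in terms of $m$ and $\eta$ alone (Theorem 2.2). Section 3 supplies the bounds. It also shows that, for systems without feedthrough terms, sampling at real parameter values gives bounds in both directions. Section 4 shows in what sense the results are optimal.

The main tool is an inequality of Remez type for plurisubharmonic functions. Subharmonicity was used for performance bounds by Boyd and Desoer [12]. Remez inequalities on convex bodies are given in [13, 14, 15], and discretizations of the polydisc for polynomials of bounded degree in [16]. Barvinok [17] estimates the maximum of a form on the sphere from its restriction to a random subspace. To our knowledge, the sharp rate on the torus and the system-independent algorithm are new.

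## 2 The Branch and Bound Algorithm

### 2.1 Conditions on the bounds

The size of a rectangle is the largest half-length of its edges. For $\mathcal Q=\underline{\mathcal Q}\times\overline{\mathcal Q}$, let $\underline c$ be the center of $\underline{\mathcal Q}$. We need two numbers, possibly infinite, with the following properties.

**(R1)** $\displaystyle \Psi_{\rm lb}(\mathcal Q)\le\inf_{\underline q\in\underline{\mathcal Q}}\sup_{\overline q\in\overline{\mathcal Q}}g^\eta(\underline q,\overline q)$.

**(R2)** If $\mathrm{size}(\mathcal Q)\le\eta/4$, then $\Psi_{\rm ub}(\mathcal Q)\le\Psi_{\rm lb}(\mathcal Q)+\epsilon$.

**(R3)** $\displaystyle \Psi_{\rm ub}(\mathcal Q)\ge\sup_{\overline q\in\overline{\mathcal Q}}g(\underline c,\overline q)$.

The threshold in (R2) does not depend on the system. The difficulty is to obtain (R3) at the same time.

### 2.2 The algorithm

As in [1], we maintain a partition $\{\underline{\mathcal Q}_i\}$ of $\underline{\mathcal Q}_{\rm init}$. For each $i$ we keep a list of rectangles $\underline{\mathcal Q}_i\times\overline{\mathcal Q}_{ij}$, where the $\overline{\mathcal Q}_{ij}$ partition $\overline{\mathcal Q}_{\rm init}$. Let $l_i$ and $u_i$ be the largest values of $\Psi_{\rm lb}$ and $\Psi_{\rm ub}$ in list $i$, and let $L=\min_i l_i$ and $U=\min_i u_i$.

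**The Algorithm**

1. Start with one list, containing $\mathcal Q_{\rm init}$, and compute its bounds.
2. While $U>L+\epsilon$:
   - pick a list with $l_i=L$, and in it a rectangle $\mathcal Q$ with $\Psi_{\rm ub}(\mathcal Q)=u_i$;
   - pick a longest edge of $\mathcal Q$;
   - if the edge belongs to an uncertainty, bisect $\mathcal Q$ along it;
   - otherwise bisect every rectangle of the list along it, which gives two lists;
   - compute the bounds of the new rectangles, and update $L$ and $U$.
3. Return $U$ and the center $\underline q_o$ of some $\underline{\mathcal Q}_i$ with $u_i=U$.

**Proposition 2.1** *Let $0<\eta\le1$. Under* (R1) *and* (R2), *the algorithm stops within $(8/\eta)^m$ iterations, creates at most $2(8/\eta)^m$ rectangles, and returns*

$$
U\le\mathcal H^\eta_{\rm minmax}+\epsilon.\tag{2.1}
$$

*If* (R3) *holds for all these rectangles, then also*

$$
\mathcal H_{\rm minmax}\le\sup_{\overline q\in\overline{\mathcal Q}_{\rm init}}g(\underline q_o,\overline q)\le U.\tag{2.2}
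$$

**Proof:** If the picked rectangle had size at most $\eta/4$, then

$$
U\le u_i=\Psi_{\rm ub}(\mathcal Q)\le\Psi_{\rm lb}(\mathcal Q)+\epsilon\le l_i+\epsilon=L+\epsilon,
$$

and the loop would have ended. So only edges of half-length greater than $\eta/4$ are bisected, and all half-lengths stay above $\eta/8$. The current rectangles partition $\mathcal Q_{\rm init}$, so there are at most $(8/\eta)^m$ of them. Their number grows at each iteration, and they are the leaves of the binary tree of all rectangles created. This gives both counts.

By (R1), $l_i\le\sup_{\overline q\in\overline{\mathcal Q}_{\rm init}}g^\eta(\underline q,\overline q)$ for every $\underline q\in\underline{\mathcal Q}_i$. Hence $L\le\mathcal H^\eta_{\rm minmax}$, which gives (2.1). Applying (R3) to the returned list gives (2.2). ∎

**Theorem 2.2** *Let the system, the cube and $\eta,\epsilon,\delta\in(0,1)$ be given by rational numbers, with $\ell$ bits in total. With the bounds of section 3.3, the algorithm stops within $(8/\eta)^m$ iterations and $(16/\eta)^m\ell^{O(1)}$ bit operations, where the implied constant is absolute. Inequality* (2.1) *always holds, and* (2.2) *holds with probability at least $1-\delta$.*

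The proof is in Appendix B. No stability or well-posedness is assumed. The probability refers only to the random choices of the algorithm: when (2.2) holds, it covers every value of the uncertainty.

## 3 Bound Computations

### 3.1 An inequality on the torus

Let $\mathbf D$ be the closed unit disc and $\mathbf T$ the unit circle. Throughout, $\theta$ is uniformly distributed on $\mathbf T^m$, and logarithms are natural. We use Vesentini's theorem [18]: the logarithm of the spectral radius of a holomorphic matrix function is plurisubharmonic.

**Theorem 3.1** *There is an absolute constant $c_0>0$ with the following property. Let $h:\mathbf C^m\to[0,\infty)$ be continuous, with $\log h$ plurisubharmonic and $h(\lambda z)=|\lambda|h(z)$ for all $\lambda\in\mathbf C$. Let $M=\max_{\mathbf D^m}h$. Then for every $R>1$,*

$$
\Pr\{h(\theta)\ge M/R\}\ \ge\ \kappa(m,R):=\max\left\{\frac14\Big(\frac{R-1}{R+1}\Big)^{m-1},\ \frac{c_0}{m}\Big(1-\frac1{R^2}\Big)^{m-1}\right\}.
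$$

**Proof:** Taking $c_0\le1$, we may assume $m\ge2$ and $M>0$. By the maximum principle in each variable, $M$ is attained on $\mathbf T^m$. After rotating the coordinates and scaling $h$, we have $M=h(\mathbf 1)=1$, where $\mathbf 1=(1,\dots,1)$. Put

$$
T=\log R,\qquad \mathcal A=\{z\in\mathbf T^m:h(z)\ge1/R\},\qquad v=\max(T+\log h,\,0).
$$

We must bound the normalized measure $|\mathcal A|$ from below. The function $v$ is continuous and plurisubharmonic, $v(\mathbf 1)=T$, and $v\le T\,1_{\mathcal A}$ on $\mathbf T^m$.

Let $\Pi_t$ denote convolution on $\mathbf T^m$ with the product of Poisson kernels of radius $e^{-t}$. Then $\Pi_s\Pi_t=\Pi_{s+t}$. Subharmonicity in each variable and homogeneity give, for $z\in\mathbf T^m$ and $\tau>0$,

$$
\Pi_\tau v(z)\ge v(e^{-\tau}z)\ge v(z)-\tau1_{\mathcal A}(z).
$$

Let $a(s)=\Pi_s1_{\mathcal A}(\mathbf 1)$. This function takes values in $[0,1]$ and is continuous for $s>0$. Applying $\Pi_s$ to the last inequality gives

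$$
\Pi_{s+\tau}v(\mathbf 1)\ge\Pi_sv(\mathbf 1)-\tau a(s).
$$

Sum this over a partition of $[0,t]$, let the mesh go to zero, and use $\Pi_tv(\mathbf 1)\le Ta(t)$. We obtain

$$
T\le\int_0^ta(s)\,ds+Ta(t)\qquad(t>0).\tag{3.1}
$$

The set $\mathcal A$ is invariant under a common rotation of all coordinates. Each section obtained by fixing $z_m$ therefore has measure $|\mathcal A|$ in $\mathbf T^{m-1}$. If $k_s$ is the product of $m-1$ Poisson kernels of radius $e^{-s}$, it follows that

$$
a(s)\le\sup\Big\{\int_{\mathcal B}k_s:\ \mathcal B\subset\mathbf T^{m-1},\ |\mathcal B|=|\mathcal A|\Big\}.\tag{3.2}
$$

By Parseval's identity, $\int k_t^2=(\coth t)^{m-1}$. Also $a(t)\ge1-t/T$ by (3.1). The Cauchy–Schwarz inequality in (3.2) now yields

$$
|\mathcal A|\ge(1-t/T)^2(\tanh t)^{m-1}\qquad(0<t<T).\tag{3.3}
$$

The choice $t=T/2$ gives the first term of $\kappa$. The second term requires the full strength of (3.1) and is derived in Appendix A. ∎

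**Remark:** For $m$ repeated complex scalar blocks, the structured singular value of a matrix $X$ is the maximum over $\mathbf T^m$ of the spectral radius of $\Delta(z)X$ [4]. Theorem 3.1 applies to this function. Whatever the block sizes, the largest sampled spectral radius therefore approximates $\mu(X)$, with probability at least $2/3$,

- within a factor $1+\epsilon$ from $O(m\,\epsilon^{-(m-1)})$ samples, for $0<\epsilon\le1/2$;
- within a factor $\sqrt{m/\log m}$ from $O(m^2)$ samples, for $m\ge2$.

### 3.2 A small gain theorem with random phases

We first show that every parameter value lies in the zero set of a polynomial on which the performance is at least as bad. Define

$$
\chi(s,q)=\det\begin{bmatrix}sI-A&-B_u\Delta(q)\\-C_y&I-D_{yu}\Delta(q)\end{bmatrix}.
$$

For a well-posed loop, $\chi$ is $\det(I-D_{yu}\Delta(q))$ times the closed-loop characteristic polynomial.

**Lemma 3.2** *For every $q^*\in\mathbf C^m$ there is a polynomial $f$ of degree at most $p$ such that $f(q^*)=0$, and $g(q)\ge g(q^*)$ whenever $f(q)=0$.*

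**Proof:** If the loop is ill-posed at $q^*$, take $f=\det(I-D_{yu}\Delta)$. If it is well-posed and has an eigenvalue $s$ with $\mathrm{Re}\,s\ge0$, take $f=\chi(s,\cdot)$.

Otherwise there are $s\in j\mathbf R\cup\{\infty\}$ and unit vectors $a,b$ with $a^*P_{\rm cl}(q^*)(s)b=g(q^*)$. Take

$$
f=\det\begin{bmatrix}sI-A&-B_u\Delta&-B_wb\\-C_y&I-D_{yu}\Delta&-D_{yw}b\\a^*C_z&a^*D_{zu}\Delta&a^*D_{zw}b-g(q^*)\end{bmatrix},
$$

deleting the first block row and column if $s=\infty$. Only $p$ columns depend on $q$, each affinely. If $g(q)<\infty$, a Schur complement shows that $f(q)$ is a nonzero multiple of $a^*P_{\rm cl}(q)(s)b-g(q^*)$. Both claims follow. ∎

For $c\in\mathbf R^m$ and a diagonal matrix $F\ge0$, define

$$
\Gamma_R(\theta)=\sup_{|\zeta|\le R}g(c+\zeta F\theta).
$$

This is a worst-case gain with a single complex parameter $\zeta$.

**Theorem 3.3** *For every system* (1.1) *and every $R>1$,*

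$$
\Pr\Big\{\Gamma_R(\theta)\ge\sup_{z\in\mathbf D^m}g(c+Fz)\Big\}\ge\kappa(m,R).
$$

**Proof:** By upper semicontinuity, the supremum is attained at some $z^*\in\mathbf D^m$. Apply Lemma 3.2 at $c+Fz^*$ and regard $f$ as a polynomial in $z$. It suffices to show that, with probability at least $\kappa$, the polynomial $\zeta\mapsto f(\zeta\theta)$ has a zero with $|\zeta|\le R$.

This is clear if $f(0)=0$. Otherwise normalize so that $f(0)=1$, and consider

$$
G(\lambda,z)=\lambda^pf(z/\lambda).\tag{3.4}
$$

This polynomial is homogeneous in $(\lambda,z)$ and monic in $\lambda$. Let $h(z)$ be the largest modulus of a root of $G(\cdot,z)$. It is the spectral radius of a companion matrix, so it satisfies the hypotheses of Theorem 3.1.

Since $G(1,z^*)=0$, we have $M\ge1$. With probability at least $\kappa$, therefore, $G(\cdot,\theta)$ has a root $\lambda$ with $|\lambda|\ge1/R$. Take $\zeta=1/\lambda$. ∎

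### 3.3 Bounds for $\mathcal H_{\rm minmax}$

Let $c$ be the center of $\mathcal Q=\underline{\mathcal Q}\times\overline{\mathcal Q}$. Let $F$ contain the half-lengths of $\overline{\mathcal Q}$ in the positions of the uncertainties, and zeros in the positions of the design parameters. For each new rectangle, draw

$$
N=\big\lceil2^{m+1}\log\big(2(8/\eta)^m/\delta\big)\big\rceil
$$

independent phase vectors. Round them to rational points $\theta^1,\dots,\theta^N\in\mathbf D^m$ as described in Appendix B. With $\Gamma=\max_k\Gamma_4(\theta^k)$, compute a number satisfying

$$
\Gamma\le\Psi_{\rm ub}(\mathcal Q)\le\Gamma+\epsilon,
$$

and set

$$
\Psi_{\rm lb}(\mathcal Q)=\begin{cases}\Psi_{\rm ub}(\mathcal Q)-\epsilon&\text{if }\mathrm{size}(\mathcal Q)\le\eta/4,\\0&\text{otherwise.}\end{cases}
$$

Condition (R2) holds by construction. For (R1), suppose that $\mathrm{size}(\mathcal Q)\le\eta/4$, and let $\overline c$ be the center of $\overline{\mathcal Q}$. For any $\underline q\in\underline{\mathcal Q}$, every point of the $N$ discs differs from $(\underline q,\overline c)$ by at most $\eta$ in each coordinate. Hence $\Gamma\le g^\eta(\underline q,\overline c)$, as required. Condition (R3) holds with high probability because $\kappa(m,3)\ge2^{-m-1}$. The gap between the radii 3 and 4 absorbs the rounding.

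Other bounds can be added to stop the algorithm sooner. The value 0 may be replaced by any bound satisfying (R1), such as $g(c)$ when $\mathrm{size}(\underline{\mathcal Q})\le\eta$. Likewise $\Psi_{\rm ub}$ may be replaced by a small gain bound whenever that is smaller. For $\mathcal H_{\min}$ alone, the guarantee is only that of a grid search. The substance of Theorem 2.2 lies in the maximization.

### 3.4 Bounds from real samples

Subharmonicity also gives a guarantee for ordinary Monte Carlo sampling. In this subsection, assume that the four $D$ matrices vanish and that $\mathcal Q_{\rm init}=[-1,1]^m$. Let $\alpha(X)$ be the largest real part of an eigenvalue of $X$. For $0<\beta\le\infty$, define

$$
\alpha_\beta(q)=\max_{\|E\|\le1/\beta}\alpha\big(A+B_u\Delta(q)C_y+B_wEC_z\big),
$$

$$
\Omega=\|A\|+\|B_u\|\|C_y\|+\|B_w\|\|C_z\|/\beta,
$$

where $E$ is complex. By the stability radius formula [19], $\alpha_\beta(q)<a$ if and only if all closed-loop eigenvalues have real part below $a$ and $\sup_{\mathrm{Re}\,s>a}\sigma_{\max}(P_{\rm cl}(q)(s))<\beta$. For $\beta=\infty$, the function $\alpha_\beta$ is the spectral abscissa, which in general is only Hölder continuous with exponent $1/n$.

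**Theorem 3.4** *Under these assumptions, let $q_i=\cos\phi_i$, with the $\phi_i$ independent and uniform on $[0,2\pi]$. Let $\alpha^*=\max_{\mathcal Q_{\rm init}}\alpha_\beta$. For $0<\epsilon\le1$,*

$$
\Pr\{\alpha_\beta(q)\ge\alpha^*-\epsilon\Omega\}\ge\tfrac12(\epsilon/32)^m.
$$

**Proof:** We may assume $\Omega>0$. As in [13], we restrict to lines through a maximizer. Let $\alpha^*$ be attained at $q=\cos\phi^*$, with $\phi^*$ real, and at $E$. Put

$$
\psi(\phi)=\alpha\big(A+B_u\Delta(\cos\phi)C_y+B_wEC_z\big)-\alpha^*.
$$

Since $\alpha(X)$ is the logarithm of the spectral radius of $e^X$, the function $\psi$ is continuous and plurisubharmonic. We have $\psi(\phi^*)=0$ and $\psi\le0$ on $\mathbf R^m$. Also $\psi\le3\Omega$ when all $|\mathrm{Im}\,\phi_i|\le1$, because $\cosh1<2$ and $\alpha^*\ge-\Omega$.

Let $\tau=\pi\epsilon/32$. Remove from the open unit disc the two real slits $\tau\le|t|<1$, and let $\omega$ be the harmonic measure of the resulting domain at 0. The map $t\mapsto t^2$ reduces this domain to a disc with one radial slit. By the classical formula for that case [20], the unit circle has measure

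$$
\omega_0=(4/\pi)\arctan\tau\le\epsilon/8.
$$

For $v\in[-1,1]^m$, subharmonicity of $t\mapsto\psi(\phi^*+tv)$ gives

$$
0\le3\Omega\,\omega_0-\epsilon\Omega\ \omega\{t\text{ in the slits}:\psi(\phi^*+tv)<-\epsilon\Omega\}.
$$

The points of the slits where $\psi(\phi^*+tv)\ge-\epsilon\Omega$ therefore have measure at least $1-\omega_0-3\omega_0/\epsilon\ge1/2$.

Now average over uniform $v\in[-1,1]^m$. For each $t$ in the slits, the law of $\phi^*+tv$ modulo $2\pi$ has density at most $(\pi/\tau)^m$ with respect to the uniform law. Hence

$$
\tfrac12\le(32/\epsilon)^m\Pr\{\psi(\phi)\ge-\epsilon\Omega\}.
$$

Finally, $\alpha_\beta(\cos\phi)\ge\psi(\phi)+\alpha^*$. ∎

The largest of $\lceil2(32/\epsilon)^m\log(1/\delta)\rceil$ samples is thus within $\epsilon\Omega$ of $\alpha^*$, with probability at least $1-\delta$. The sample size depends neither on $n$ nor on the sensitivity of the eigenvalues.

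## 4 Examples

In this section $\mathcal Q_{\rm init}=[-1,1]^m$.

### 4.1 A cascade of gains

Fix $R>1$, and put $r=1/R$ and $b=1-r^2$. Consider a static feedback loop with loop gain

$$
b^{-m}\prod_{i=1}^m(1-r^2q_i)
$$

and with output $z=0$. No parameter is repeated. Here $g=\infty$ where the loop gain equals 1, in particular at $q=\mathbf 1$, and $g=0$ elsewhere.

**Proposition 4.1** *For this system, with $c=0$ and $F=I$,*

$$
\Pr\{\Gamma_R(\theta)=\infty\}\le11m(1-R^{-2})^{m-1}.
$$

*Theorems 3.1 and 3.3 are therefore sharp up to a factor $O(m^2)$, uniformly in $R$.*

**Proof:** Let $\varphi(t)=\prod_i(1-re^{jt}\theta_i)^{-1}$. If $\Gamma_R(\theta)=\infty$, the maximum principle gives $\max_t|\varphi|^2\ge b^{-2m}$. On the other hand,

$$
\max_t|\varphi|^2\le\frac1{2\pi}\int_0^{2\pi}|\varphi|^2\,dt+\int_0^{2\pi}|\varphi||\varphi'|\,dt.
$$

Expanding in monomials of $\theta$ gives $\mathbf E|\varphi|^2=b^{-m}$ and

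$$
\mathbf E|\varphi'|^2=\sum_{k\ge0}k^2\binom{k+m-1}{k}r^{2k}=(m^2r^4+mr^2)\,b^{-m-2}.
$$

By the Cauchy–Schwarz inequality,

$$
\mathbf E\max_t|\varphi|^2\le b^{-m}+2\pi(m+\tfrac12)b^{-m-1}\le11m\,b^{-m-1}.
$$

Markov's inequality completes the proof. ∎

### 4.2 A commutator loop

Let $J$ be the $2\times2$ rotation by a right angle, and let $K>0$. Consider

$$
z=w+KJ(q_1q_2-q_2q_1)z,
$$

with the two products realized as separate cascades. Then $p=8$, and $g\equiv1$ on $\mathbf C^2$. Hence $\mathcal H^\eta_{\max}=1$ for every $\eta$.

Suppose that a small gain bound, with or without the scalings of [4, 5], is finite on a rectangle with center $c$ and half-lengths $h_1,h_2$. Tensor the certifying matrix inequality with $I_2$. It then proves well-posedness when each $q_i$ is replaced by a Hermitian $2\times2$ matrix with spectrum in the same interval, since such perturbations still commute with the scalings.

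Take $q_i=c_iI+th_i\sigma_i$, where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices and $0\le t\le1$. The loop gain becomes $2jKt^2h_1h_2\,J\otimes\sigma_3$, which has the eigenvalue $2Kt^2h_1h_2$. It follows that $2Kh_1h_2<1$. These bounds therefore need more than $2K$ rectangles to produce any finite answer, although the dimensions are fixed.

### 4.3 A system built from a Boolean formula

We use the following consequence of the strong exponential time hypothesis [21] for randomized algorithms.

**(S)** For no $\gamma<1$ can the satisfiability of CNF formulas with $\nu$ variables and $D$ clauses be decided, with error probability at most $1/3$, in time $2^{\gamma\nu}\mathrm{poly}(\nu,D)$.

**Theorem 4.2** *Assume* (S). *Consider the task of computing, with probability at least $2/3$, a number $U$ with $\mathcal H\le U\le\mathcal H^\eta+1$. Let $C(m)$ be any function.*

1. *For $\mathcal H_{\max}$, and for $\mathcal H_{\min}$, the task cannot be done in time $C(m)\,\eta^{-\gamma m}\ell^{O(1)}$ for any constant $\gamma<1$.*
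2. *If $e$ in* (1.2) *is restricted to be real, the task for $\mathcal H_{\max}$ cannot be done in time $C(m)\,\ell^{O(1)}$, for any fixed $\eta\ge0$.*

**Proof:** We split the variables into groups, following Williams [22]. Fix $m$, and pad the formula so that $m$ divides $\nu$. Form $m$ equal groups of variables, and number the assignments of each group $1,\dots,K$, where $K=2^{\nu/m}$. Let $S_{ik}$ be the set of assignments of group $i$ that satisfy clause $k$. Define

$$
v_{ik}(t)=\prod_{a\in S_{ik}}\frac{(t-a)^2}{1+(t-a)^2},\qquad
V(q)=\sum_{k=1}^D\prod_{i=1}^mv_{ik}(t_i),\qquad
t_i=\frac{K+1}2+\frac{K-1}2q_i.
$$

If the formula is satisfiable, $V$ vanishes at a point of $\mathcal Q_{\rm init}$.

Suppose that it is unsatisfiable, and let $q\in\mathbf R^m$. Round each $t_i$ to the nearest $a_i\in\{1,\dots,K\}$. Some clause $k$ is false under this assignment, so $a_i\notin S_{ik}$ for all $i$. On each side of $t_i$, the elements of $S_{ik}$ lie at distances at least $\frac12,\frac32,\dots$. Therefore

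$$
v_{ik}(t_i)\ge\prod_{d\ge0}\big(1+(d+\tfrac12)^{-2}\big)^{-2}=(\cosh\pi)^{-2}>\tfrac1{135}.
$$

So $V\ge\sigma:=135^{-m}$ on all of $\mathbf R^m$.

For any formula, each factor of $v_{ik}$ is holomorphic and has modulus at most 1 on the strip $|\mathrm{Im}\,t|\le1/2$. Cauchy's estimate gives $|v_{ik}'|\le4$ on $|\mathrm{Im}\,t|\le1/4$. With $\eta=\sigma/(8mDK)$, we obtain

$$
|V(q+e)-V(q)|\le2mDK\eta=\sigma/4\qquad(q\in\mathbf R^m,\ |e_i|\le\eta).
$$

Each factor of $v_{ik}$ is a feedback loop that contains $q_i$ twice and is well-posed on the strip. Series and parallel connections realize $V$ with $p\le2mDK$. The construction time and the input length are $(mDK)^{O(1)}$, with an absolute exponent. We use two systems, both with $z=x$.

- For $\dot x=-V(q)x+w$, a satisfiable formula gives $\mathcal H_{\max}=\infty$, and an unsatisfiable one gives $\mathcal H^\eta_{\max}\le2/\sigma$.
- For $\dot x=(V(q)-\sigma/2)x+w$, a satisfiable formula gives $\mathcal H^\eta_{\min}\le4/\sigma$, and an unsatisfiable one gives $\mathcal H_{\min}=\infty$.

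In both cases the finiteness of $U$ decides satisfiability. An algorithm as in part 1 would do so in time $2^{(\gamma+O(1/m))\nu}\mathrm{poly}(D)$. For large fixed $m$ this contradicts (S).

For part 2, use the first system. If the formula is unsatisfiable, then $g\le1/\sigma$ on all of $\mathbf R^m$. The finiteness of $U$ again decides satisfiability, now in time $2^{O(\nu/m)}\mathrm{poly}(D)$. ∎

## 5 Conclusions

Replacing the small gain test by tests on random discs has three consequences.

- For a given complex backward error, the number of iterations is bounded independently of the order, the block sizes, the conditioning and the stability of the system.
- Robust stability need not be assumed, and the minmax problem obeys the same bound as the other two.
- The number of discs is optimal for this test up to a factor polynomial in $m$. Under (S), the exponent of $1/\eta$ in the running time is optimal among all algorithms.

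There are also limitations. The upper bound is correct with high probability, but it is not a deterministic certificate. The rate at which $\mathcal H^\eta$ approaches $\mathcal H$ depends on the system, so we do not obtain $\mathcal H$ itself to a prescribed accuracy. Theorem 4.2 shows that, under (S), this cannot be done in time $C(m)\ell^{O(1)}$. Finally, our value of $c_0$ is extremely small, and actual sample sizes should be taken from the explicit bound (3.3).

## A Proof of the sharp estimate

We complete the proof of Theorem 3.1. Put

$$
d=m-1\ge1,\qquad r=1/R=e^{-T},\qquad b=1-r^2,\qquad K=dr^2,\qquad\lambda=800.
$$

We must show that $|\mathcal A|\ge c_0b^d/m$. We use the elementary inequalities

$$
2Tr^2\le b\le2T,\qquad b\ge\frac{2T}{1+2T}.\tag{A.1}
$$

### A.1 The case $K\le\lambda^2$

Choose $t$ with $e^{-2t}=2r^2/(1+r^2)$. Then

$$
T-t=-\tfrac12\log(1-b/2)\ge b/4,\qquad\tanh t=\frac b{1+3r^2}\ge be^{-3r^2}.
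$$

By (3.3) and (A.1),

$$
|\mathcal A|\ge(2+4T)^{-2}e^{-3K}b^d.
$$

If $R\le m$, then $(2+4T)^2=O(m)$ and we are done. If $R>m$, note that $|\mathcal A|$ is nondecreasing in $R$. We may therefore use the estimate at $R=m$, where $K\le1$ and $b^d\ge1/2$.

### A.2 The case $K>\lambda^2$

The logarithm of the Poisson density fluctuates by about $\sqrt K$. The idea is that these fluctuations cancel, to first order, in the integral (3.1).

**Step 1: the law of the density.** Let $w_1,\dots,w_d$ be independent and uniform on $\mathbf T$, and write $\rho=e^{-s}=\tanh(x/2)$. The point with coordinates $(w_i+\rho)/(1+\rho w_i)$ has density $k_s$. The value of $\log k_s$ at this point is

$$
S_s=\sum_{i=1}^d\log\frac{|1+\rho w_i|^2}{1-\rho^2}=\Lambda(x),\qquad
\Lambda(x):=\sum_{i=1}^d\log(\cosh x+\mathrm{Re}\,w_i\,\sinh x).
$$

We use the same $w_i$ for all $s$. Set $\gamma=\lambda-d\log b$. Splitting the integral in (3.2) according to whether $k_s\ge e^\gamma$ gives

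$$
a(s)\le\Pr\{S_s\ge\gamma\}+e^\gamma|\mathcal A|.\tag{A.2}
$$

The Fourier series of $\log|1+\rho w|^2$ gives

$$
\mathbf ES_s=-d\log(1-\rho^2),\qquad\mathrm{Var}\,S_s=2d\sum_{k\ge1}\frac{\rho^{2k}}{k^2}\le4d\rho^2.\tag{A.3}
$$

Each term of $\Lambda$ has first derivative in $[-1,1]$ and second derivative in $[0,1]$. Also $\Lambda(0)=0$, and differentiating the mean gives $\mathbf E\Lambda'(x)=d\rho$.

**Step 2: a quadratic majorant.** Define $x_0$ by $\tanh(x_0/2)=r$, so that $x_0\ge2r$. Let

$$
X=\Lambda(x_0)+d\log b,\qquad Y=\Lambda'(x_0)-dr,\qquad Z=X+\frac{Y^2}{2d},\qquad\xi=\frac{Z-\lambda}K.
$$

Taylor's formula, together with $\Lambda''\le d$ and $Yry\le Y^2/(2d)+Ky^2/2$, gives

$$
\Lambda(x_0+ry)\le\gamma+K(\xi+y+y^2).\tag{A.4}
$$

By (A.3), $\mathbf EX=0$ and $\mathbf EX^2\le4K$. The variable $Y$ is a sum of $d$ independent centered terms, each bounded by 2 and of variance at most 1. So $\mathbf EY^2\le d$ and $\mathbf EY^4\le7d^2$. It follows that $0\le\mathbf EZ\le1/2$ and $\mathbf EZ^2\le8K+4$. Since $K>\lambda^2$,

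$$
\mathbf E\xi\le(1-\lambda)/K,\qquad\mathbf E\xi^2\le10/K.\tag{A.5}
$$

**Step 3: times up to $T+b/2$.** The time corresponding to $x$ is $s(x)=\log\coth(x/2)$. We have $s(x_0)=T$, $s'(x)=-1/\sinh x$ and $r/\sinh x_0=b/2$.

For $|y|\le1$, the derivative of $\log\sinh(x_0+ry)$ with respect to $y$ lies between 0 and $r\coth(x_0/2)=1$. Hence the derivative of $s(x_0+ry)$ equals $-\frac b2e^\vartheta$ with $|\vartheta|\le|y|$. Integrating and using $|e^\vartheta-1|\le2|\vartheta|$, we get

$$
s(x_0+ry)\le T+\tfrac b2(-y+y^2)\qquad(|y|\le1).\tag{A.6}
$$

Let $\tau$ be the Lebesgue measure of $\{s\in(0,T+b/2]:S_s\ge\gamma\}$. We claim that

$$
\tau\le T+\tfrac b2(\xi+72\xi^2).\tag{A.7}
$$

If $|\xi|\ge1/8$, this holds because $\xi+72\xi^2\ge1$. Otherwise take $y=-\xi-4\xi^2$, so that $|y|\le\frac32|\xi|$ and $\xi+y+y^2\le0$. By (A.4), $\Lambda(x_0+ry)\le\gamma$. Since $\Lambda$ is convex and $\Lambda(0)=0<\gamma$, we have $\Lambda<\gamma$ on $[0,x_0+ry)$. Thus $\tau\le s(x_0+ry)$, and (A.6) proves the claim.

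Taking expectations in (A.7) and using (A.5),

$$
\int_0^{T+b/2}\Pr\{S_s\ge\gamma\}\,ds\le T-\frac{79b}{2K}.\tag{A.8}
$$

**Step 4: later times.** For $s\ge T+b/2$ we have $\rho^2\le r^2e^{-b}$. Since $1-e^{-b}\ge b/2$,

$$
\gamma-\mathbf ES_s\ge d\log\frac{1-\rho^2}b\ge d\log(1+r^2/2)\ge K/3.
$$

By Chebyshev's inequality and (A.3), $\Pr\{S_s\ge\gamma\}\le36e^{-2(s-T)}/K$. By (A.1), we have $T+b/2\le2T$ and

$$
\int_{T+b/2}^{2T}\Pr\{S_s\ge\gamma\}\,ds+T\Pr\{S_{2T}\ge\gamma\}\le\frac{36}K\Big(\frac b2+Tr^2\Big)\le\frac{72b}{2K}.\tag{A.9}
$$

**Step 5: conclusion.** Insert (A.2), (A.8) and (A.9) into (3.1) with $t=2T$. This gives

$$
T\le T-\frac{7b}{2K}+3Te^\gamma|\mathcal A|.
$$

By (A.1), $b/(2K)\ge T/d$. Therefore $|\mathcal A|\ge e^{-\gamma}/d=e^{-\lambda}b^d/d$. ∎

## B Proof of convergence

We prove Theorem 2.2. Conditions (R1) and (R2) were checked in section 3.3, so Proposition 2.1 gives the iteration count and (2.1). It remains to bound the probability that (R3) fails, and the cost.

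### B.1 Rounding and the failure probability

Using $O(p)$ random bits for each angle, we generate in polynomial time a point $\theta'\in\mathbf D^m$ with rational real and imaginary parts such that

$$
\|\theta-\theta'\|_1\le24^{-p}/p
$$

for an exactly uniform $\theta\in\mathbf T^m$. It suffices to draw the leading bits of each angle and round the resulting point towards the origin.

Fix a rectangle, and take $f$ from the proof of Theorem 3.3. If $f(0)=0$, every disc detects the worst case. Otherwise take $G$, $h$ and $M\ge1$ from that proof.

For $z\in\mathbf D^m$, all roots of $G(\cdot,z)$ have modulus at most $M$. So $|G(\lambda,z)|\le(2M)^p$ when $|\lambda|\le M$. Bernstein's inequality then gives $|\partial G/\partial z_i|\le p(2M)^p$ on the same set.

With probability at least $\kappa(m,3)\ge2^{-m-1}$, the polynomial $G(\cdot,\theta)$ has a root $\lambda$ with $M/3\le|\lambda|\le M$. In that event,

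$$
|G(\lambda,\theta')|\le p(2M)^p\|\theta-\theta'\|_1\le(M/12)^p.
$$

Since $G(\cdot,\theta')$ is monic of degree $p$, it has a root within $M/12$ of $\lambda$. This root has modulus at least $M/4\ge1/4$. Hence $\Gamma_4(\theta')\ge\sup_{z\in\mathbf D^m}g(c+Fz)$, which implies (R3).

Conditionally on the past, (R3) therefore fails for a new rectangle with probability at most

$$
(1-2^{-m-1})^N\le\frac\delta{2(8/\eta)^m}.
$$

At most $2(8/\eta)^m$ rectangles are created, so (2.2) holds with probability at least $1-\delta$.

### B.2 The cost

On a disc $q=c+\zeta F\theta'$, the function $\chi$ and the entries of $W=\chi P_{\rm cl}$ are polynomials in $(s,\zeta)$ of degree at most $n+p$. They are determinants, as in Lemma 3.2, and can be computed by interpolation in time $\ell^{O(1)}$.

We have $\Gamma_4(\theta')=\infty$ exactly when, for some $|\zeta|\le4$, either $\det(I-D_{yu}\Delta)=0$ or $\chi$ has a zero with $\mathrm{Re}\,s\ge0$. Otherwise $g$ is continuous on the disc, and $\Gamma_4(\theta')$ is the supremum of the real numbers $\beta$ such that

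$$
\det(\beta^2|\chi|^2I-W^*W)=0\quad\text{for some }s\in j\mathbf R\text{ and }|\zeta|\le4.
$$

These conditions involve at most four real variables. With a fixed number of variables, quantifier elimination takes time polynomial in the number of polynomials, their degrees and their bit sizes [7]. Univariate root isolation then gives $\Gamma_4(\theta')$ to within $\epsilon$, in total time $\ell^{O(1)}$.

There are at most $2(8/\eta)^m$ rectangles, each with $N\le2^m\ell^{O(1)}$ discs. Keeping the lists and their bounds in heaps costs $\ell^{O(1)}$ per rectangle created. The total is $(16/\eta)^m\ell^{O(1)}$. ∎

## References

[1] S. Balemi and V. Balakrishnan. Global optimization of $\mathbf H_\infty$-norm of parameter-dependent linear systems. Report 91-15, Automatic Control Laboratory, ETH Zürich.

[2] M. Fu. The real structured singular value is hardly approximable. *IEEE Trans. Automat. Control* 42, 1997.

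[3] V. Balakrishnan, S. Boyd and S. Balemi. Branch and bound algorithm for computing the minimum stability degree of parameter-dependent linear systems. *Int. J. Robust Nonlinear Control* 1, 1991.

[4] J. Doyle. Analysis of feedback systems with structured uncertainties. *IEE Proc. D* 129, 1982.

[5] M. Fan, A. Tits and J. Doyle. Robustness in the presence of mixed parametric uncertainty and unmodeled dynamics. *IEEE Trans. Automat. Control* 36, 1991.

[6] M. Newlin and P. Young. Mixed $\mu$ problems and branch and bound techniques. *Int. J. Robust Nonlinear Control* 7, 1997.

[7] S. Basu, R. Pollack and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM* 43, 1996.

[8] F. Corniquel, A. Quadrat, F. Rouillier and G. Younes. Reliable computation of the $L_\infty$-norm of linear time-invariant systems depending on one parameter. arXiv:2611.13048, 2026.

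[9] P. Apkarian, M. N. Dao and D. Noll. Parametric robust structured control design. *IEEE Trans. Automat. Control* 60, 2015.

[10] R. Tempo, E.-W. Bai and F. Dabbene. Probabilistic robustness analysis: explicit bounds for the minimum number of samples. *Systems Control Lett.* 30, 1997.

[11] A. Packard and P. Pandey. Continuity properties of the real/complex structured singular value. *IEEE Trans. Automat. Control* 38, 1993.

[12] S. Boyd and C. Desoer. Subharmonic functions and performance bounds on linear time-invariant feedback systems. *IMA J. Math. Control Inform.* 2, 1985.

[13] Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.

[14] A. Brudnyi. Local inequalities for plurisubharmonic functions. *Ann. of Math.* 149, 1999.

[15] F. Nazarov, M. Sodin and A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. arXiv:math/0108212, 2001.

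[16] L. Becker, O. Klein, J. Slote, A. Volberg and H. Zhang. Dimension-free discretizations of the uniform norm by small product sets. arXiv:2310.07926, 2023.

[17] A. Barvinok. Integration and optimization of multivariate polynomials by restriction onto a random subspace. *Found. Comput. Math.* 7, 2007.

[18] E. Vesentini. On the subharmonicity of the spectral radius. *Boll. Un. Mat. Ital.* (4) 1, 1968.

[19] D. Hinrichsen and A. Pritchard. Stability radius for structured perturbations and the algebraic Riccati equation. *Systems Control Lett.* 8, 1986.

[20] T. Ransford. *Potential Theory in the Complex Plane*, Chapter 4. Cambridge University Press, 1995.

[21] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.* 62, 2001.

[22] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348, 2005.
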